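# Limits of Closed-Form Estimates of the Transient Stability Boundary of a Power System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct methods estimate the stability region of a power system by a formula. This paper proves limits that apply to all formulas built from arithmetic, exponentials, logarithms, and sines of bounded arguments. We consider the classical model of a connected network with at least three machines, one of which may be an infinite bus that does not split the network. Damping is uniform if there is no infinite bus, and lossless networks are assumed to be loaded. First, we show that the only closed-form invariant hypersurfaces are the energy levels of an undamped lossless system. Hence no piece of the stable manifold of a type-1 equilibrium of a damped system has a closed form. Second, we fix a formula with freely tunable parameters and collect all positively invariant estimates that it yields in a fixed bounded domain. As the damping tends to zero, the volume so certified tends to zero in every lossy network. In a lossless network with nondegenerate equilibria, the volume certified outside the energy well tends to zero. This well is normally the closest-UEP estimate. Consequently, expanding such estimates by the flow gains volume only over horizons at least of the order of the inverse damping. Two analytical case studies show that the exact stability region can be much larger.

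## I. INTRODUCTION

Transient stability assessment asks whether a post-fault state lies in the stability region of the operating point. Direct methods answer by evaluating a formula. The classical rigorous formula is the energy sublevel set through the closest unstable equilibrium point (UEP) [1]. It is conservative, and it requires a lossless network.

Much work has sought better formulas, including families of Lur'e-type functions [2], sum-of-squares (SOS) Lyapunov functions [3], and neural energy functions [4]. For a fixed system, SOS estimates converge under suitable hypotheses as their degree grows [5]. Another approach composes a given function with an approximation of the flow [6], [7]. Yang, Liu, Wei and Wang [8] proved that level sets expanded by the flow approach the stability boundary, and computed closed-form expansions by Runge–Kutta steps. They noted that the energy function of a lossy system is believed to be path-dependent, and asked how far expansion extends when no exact energy function is given.

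Less is known about what formulas cannot do. Narasimhamurthi [9] showed that the usual energy function cannot be smoothly adapted to losses. Chiang [10] showed that lossy systems have no general energy function, although one exists on a compact set if the losses are small enough. These results do not limit the regions that other Lyapunov functions can certify. Nonexistence results and degree bounds for polynomial Lyapunov functions [11], [12] concern specially constructed vector fields.

Two questions therefore remain. Can a formula describe the stability boundary exactly, at least locally? And since power systems are lightly damped, can a formula improve on the energy function, or replace it in a lossy network, uniformly in the damping?

For the classical model under Assumption 1 below, the contributions of this paper are the following.

1. We classify all closed-form invariant hypersurfaces, with no genericity or smallness condition on the network. This answers the first question negatively for every positive damping.
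2. We show that the bounded, positively invariant estimates of any fixed form collapse as the damping vanishes. In volume, they collapse into the energy well in a lossless network with nondegenerate equilibria, and to nothing in a lossy network. This answers the second question for such estimates, and bounds what expansion can gain from them.

The proofs use two existing lines of ideas. Restricting an integral to a face of the Fourier spectrum is the method of Kozlov and Treshchev [13], who characterized complete integrability for real trigonometric potentials; see also [14], and [15] for nonintegrability of second-order oscillator networks. Here a single invariant hypersurface must be excluded, in the presence of losses, loading and damping. The passage from elementary to algebraic objects adapts the differential algebra of Ax [16] and of Prelle and Singer [17].

Section II introduces the model. Section III states the main results, and Section IV applies them to expansion algorithms. Section V gives the case studies, and Section VI concludes. Most proofs are in the Appendix.

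## II. NOTATION AND PRELIMINARY

Consider machines $0,\dots,n$ with $n\ge2$ and inverse inertias $\mu_1,\dots,\mu_n>0$, $\mu_0\ge0$. If $\mu_0=0$, node $0$ is an infinite bus. Each line $i\sim j$ of the reduced network has coefficients $B_{ij}=B_{ji}>0$ and $G_{ij}=G_{ji}\in\mathbb R$, which include the voltage magnitudes.

Let $\theta\in\mathbb R^n$ be the angles relative to node $0$, with $\theta_0=0$ and $\theta_{ij}=\theta_i-\theta_j$. Let $e_1,\dots,e_n$ be the standard basis and $e_0:=-(e_1+\dots+e_n)$. The state $x=(\theta,\omega)$ obeys

$$\dot\theta=\omega,\qquad \dot\omega=F(\theta)-d\,\Gamma\omega, \tag{1}$$

$$F(\theta)=p-\sum_{i=0}^n\mu_i\sum_{j\sim i}\big(B_{ij}\sin\theta_{ij}+G_{ij}\cos\theta_{ij}\big)e_i .$$

Here $p=\sum_i\mu_iP_ie_i$, the $P_i$ are the net injections, and $d\ge0$ scales the damping. If $\mu_0=0$, then $\Gamma$ is any positive diagonal matrix. Otherwise $\Gamma=I$, the usual assumption that lets the relative angles form a closed system.

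We write $X_d$ for the vector field, also viewed as a derivation, and $\phi^d_t$ for its flow. Its divergence is $-\kappa d$, where $\kappa=\operatorname{tr}\Gamma$. For an equilibrium $x_s=(\theta_s,0)$, the stability region $A_d$ is the set of states that tend to $x_s$.

The network is *lossless* if $G_{ij}=0$ whenever $\mu_i\mu_j>0$, and *lossy* otherwise. The system is *conservative* if it is lossless and $d=0$.

**Assumption 1.** The network is connected, and if $\mu_0=0$ it remains connected after node $0$ is deleted. If it is lossless, it is loaded, that is, $p\neq0$.

Assumption 1 is in force throughout. For a covector $c$, put $c^\sharp=\sum_i\mu_i\,c(e_i)e_i$, and let $\langle\cdot,\cdot\rangle$ be the inner product with $\langle c^\sharp,\cdot\rangle=c$. The kinetic energy is $T=\frac12\langle\omega,\omega\rangle$. In a lossless network $F=-(\mathrm dU)^\sharp$, where

$$U=-\langle p,\theta\rangle-\sum_{i\sim j,\ i>j}\big(B_{ij}\cos\theta_{ij}-G_{ij}\sin\theta_{ij}\big),$$

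and the energy $H=T+U$ satisfies $X_dH=-d\langle\Gamma\omega,\omega\rangle$.

**Assumption 2.** If the network is lossless, the critical points of $U$ are nondegenerate and $\theta_s$ is a local minimum.

In the lossless case let $S_l$ be the component of $\{H<l\}$ that contains $x_s$. The *energy well* $S_*$ is the union of those $S_l$ that are bounded and contain no other local minimum of $H$. Normally one unstable branch of the closest UEP does not tend to $x_s$. In that case $S_*$ is exactly the closest-UEP estimate, because any higher $S_l$ includes the other sublevel component that this branch enters. For a lossy network we set $S_*:=\emptyset$.

We call a set or function *closed-form* if it is definable, with real parameters, in the structure $(\mathbb R,+,\cdot,<,\exp,\sin|_{[0,\pi]})$. This permits arithmetic, roots, $\exp$, $\log$, sines of bounded arguments and case distinctions. It also permits implicit equations, and optimization over finitely many real variables.

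This structure is o-minimal [18]. Thus each closed-form set is a finite union of $C^1$ cells, and we use the resulting dimension theory [19]. The structure is also model complete, by [20] combined with [21, Theorem B]. Thus each closed-form set is a coordinate projection of a set

$$Z=\{u\in\mathbb R^m:\ \mathbf e(u)\in\mathcal V\},\qquad \mathbf e(u):=(u,e^{u},\cos u,\sin u), \tag{2}$$

where $\mathcal V$ is a real algebraic set and the functions act componentwise. Finally, $\operatorname{vol}$ denotes outer Lebesgue measure.

## III. MAIN THEORETICAL RESULTS

### A. Exact Descriptions

**Theorem 1** (*Closed-form invariant hypersurfaces*). Let Assumption 1 hold and let $d\ge0$. Suppose $X_d$ is tangent to a nonempty connected closed-form $C^1$ hypersurface $\Sigma\subset\mathbb R^{2n}$. Then the system is conservative and $H$ is constant on $\Sigma$.

The theorem is local, since $\Sigma$ may be arbitrarily small.

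**Corollary 2** (*No exact formula*). Under Assumption 1 the following statements hold.

1. If $d>0$, no nonempty open piece of the stable manifold of a type-1 UEP is closed-form.
2. Let $d>0$, let $x_s$ be asymptotically stable, and let $O$ be an open ball centered on $\partial\overline{A_d}$. Then $A_d\cap O$ differs from every closed-form set by a set of positive volume.
3. If the network is lossy and $d=0$, every closed-form $C^1$ first integral on an open set is locally constant.

*Proof.* Statement 1 is a case of Theorem 1. For statement 3, apply the theorem to a level set near a point where the gradient is nonzero. Statement 2 is proved in Appendix D. ∎

Statement 3 gives a precise form to the belief recalled in [8]. One lossy line, with however small a conductance, removes every closed-form conserved quantity.

### B. Certified Estimates

Estimates need not be exact, so we next ask how large they can be. A *template* is a closed-form subset of $\mathbb R^q\times\mathbb R^{2n}$ whose fibers $\Omega_a$, $a\in\mathbb R^q$, all lie in one compact box $W$. Its *certified set* is

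$$C_d:=\bigcup\big\{\Omega_a:\ \Omega_a\subset A_d\text{ and }\Omega_a\text{ is positively invariant under }X_d\big\}.$$

The parameters may therefore be retuned for each damping and for each state to be certified. Validity may be established by any means.

**Example 1.** The sublevel sets in $W$ of each of the following classes form a template:

- polynomials or rational functions of bounded degree in $\theta,\sin\theta,\cos\theta,\omega$;
- neural networks of fixed architecture with ReLU, tanh, sigmoid or softplus units and arbitrary weights;
- the approximate energy function for lossy systems used in [8];
- any of these composed with a fixed number of Runge–Kutta steps of bounded size.

One may also take connected components, or unions and intersections of boundedly many such sets.

**Theorem 3** (*Collapse of closed-form certificates*). Let Assumptions 1 and 2 hold, and fix a template.

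1. As $d\to0^+$,
$$\operatorname{vol}(C_d\setminus S_*)\to0 .$$
In particular, $\operatorname{vol}(C_d)\to0$ in every lossy network.
2. Almost every $x\notin S_*$ lies outside $C_d$ for all sufficiently small $d$.
3. Suppose $W\subset\{|\theta_i-\theta_{s,i}|<\pi\ \forall i\}$ and the template is semialgebraic in $(a,\cos\theta,\sin\theta,\omega)$. Then $\operatorname{vol}(C_d)\to0$ even if the network is lossless.

Thus, in the limit of light damping, no template improves on the energy function. To certify a fixed additional volume in $W$, the degree of an SOS function or the size of a neural network must tend to infinity. Statement 3 concerns the polynomial recasting used in SOS methods such as [3], which cannot represent the term $\langle p,\theta\rangle$.

The theorem does not assert that local estimates, such as those of the BCU and PEBS methods, are wrong. They are not positively invariant subsets of $A_d$. It shows that their gain over $S_*$ cannot be supported, uniformly in $d$, by invariant sets from one template.

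## IV. CONSEQUENCES FOR EXPANSION ALGORITHMS

On a bounded domain, finitely many Runge–Kutta expansions of a closed-form function are again closed-form. By Corollary 2, the scheme of [8] therefore never becomes exact near any point of $\partial\overline{A_d}$. The next result bounds its progress even when the exact flow is used.

**Corollary 4** (*Necessary expansion horizon*). In the setting of Theorem 3, suppose the horizons $t_d\ge0$ satisfy $\limsup_{d\to0^+}d\,t_d\le\tau<\infty$. Then

$$\limsup_{d\to0^+}\ \operatorname{vol}\big(\phi^d_{-t_d}(C_d)\big)\le e^{\kappa\tau}\operatorname{vol}(S_*).$$

*Proof.* The map $\phi^d_{-t}$ multiplies volume by $e^{\kappa dt}$. Apply Theorem 3. ∎

Expanding $S_*$ itself over the horizon $\tau/d$ attains the bound. In a lossless network, the energy well is therefore an asymptotically optimal initial set in terms of volume, and horizons $o(1/d)$ add no volume to it in the limit. In a lossy network, reaching any fixed positive volume from the certified set of a template requires $d\,t_d\to\infty$.

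## V. CASE STUDIES

The collapse in Theorem 3 might merely reflect a collapse of $A_d$. The following two results separate the certified set from the exact region.

### A. Lossless Model

Take two machines and an infinite bus, with $\mu_1=\mu_2=1$, all $G_{ij}=0$, and fixed $\Gamma$ and $B_{10}>B_{20}$. Put $E_i=\frac12\omega_i^2+B_{i0}(1-\cos\theta_i)$, and let $x_s$ be the equilibrium near the origin.

**Theorem 5** (*A gap that persists*). Let $\eta>0$, and let $K$ be a compact subset of

$$\{|\theta_1|,|\theta_2|<\pi,\quad E_1+E_2<2B_{10},\quad E_2<2B_{20}\}.$$

Fix sufficiently small $B_{12}>0$ and $p\ne0$. Then:

1. $S_*$ contains no point of $K$ with $E_1+E_2\ge2B_{20}+\eta$;
2. there is $\tau$ such that $K\subset A_d\cap\phi^d_{-\tau/d}(S_*)$ for all sufficiently small $d>0$.

A fixed open set of states is thus stable for all small $d$, and is captured by expansion over a horizon $O(1/d)$. Every template certifies a vanishing fraction of it.

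### B. Lossy Model

**Theorem 6** (*Different rates*). Let the network be lossy, with $\Gamma=I$. Suppose $-F'(\theta_s)$ has eigenvalues $\nu_1^2,\dots,\nu_n^2$, where the $\nu_i>0$ are rationally independent.

1. For every $\varepsilon>0$ and all sufficiently small $d>0$, the region $A_d$ contains the ball of radius $d^{\varepsilon}$ about $x_s$.
2. If a template uses $\exp$ only on bounded intervals, there is $b>0$ such that $C_d$ contains no ball of radius $d^{\,b}$ for all sufficiently small $d$.

Statement 2 covers SOS functions, rational functions and ReLU networks.

## VI. CONCLUDING REMARKS

Under Assumption 1, the energy levels of the undamped lossless model are the only closed-form invariant hypersurfaces of the classical swing equations. This rules out exact formulas for the stability boundary of a damped system. It also forces bounded invariant estimates of fixed form to collapse under light damping. The growth in complexity seen in the expansion methodology is therefore unavoidable for estimates of this kind.

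Theorem 3 is asymptotic and gives no explicit rate, so a fixed template may still perform well at a given damping. Quantitative bounds on the required complexity, and extensions to higher-order machine models, remain open.

## APPENDIX: PROOFS

Write $X=X_d$ and $z_j=e^{\mathrm i\theta_j}$, so that $z^k=e^{\mathrm ik(\theta)}$ for an integer covector $k$. Then $X$ is a derivation of $\mathcal R=\mathbb C[z^{\pm1},\omega]$.

For an oriented line let $\alpha=\alpha_{ij}$ be the covector $\theta\mapsto\theta_{ij}$, and let $y=B_{ij}+\mathrm iG_{ij}$. Then

$$F=p+\sum_\alpha z^\alpha v_\alpha,\qquad v_\alpha=\tfrac{\mathrm i}{2}\big(\mu_i\,y\,e_i-\mu_j\,\bar y\,e_j\big).$$

Since $B_{ij}>0$, we have $\alpha(v_\alpha)\ne0$. Define

$$u_\alpha:=\frac{v_\alpha}{\alpha(v_\alpha)}=s\,e_i-(1-s)e_j,\qquad s=\frac{\mu_iy}{\mu_iy+\mu_j\bar y}. \tag{A.1}$$

Note that $u_{-\alpha}=-\bar u_\alpha$. Call two lines *adjacent* if they share a node $i$ with $\mu_i>0$. By Assumption 1, any two lines are joined by a chain of adjacent lines, and the $\alpha$ span all covectors.

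### A. Polynomial Solutions

**Lemma A.1.**

1. If $0\ne Q\in\mathcal R$ and $XQ=\Lambda Q$ with $\Lambda\in\mathcal R$, then $Q$ is a constant multiple of some $z^k$.
2. Let $Q\in\mathcal R$ and let $c$ be a complex covector with $X(Q+c(\theta))=0$. Then $Q+c(\theta)$ is constant, or the system is conservative and $Q+c(\theta)$ is an affine function of $H$.

*Proof.* Let $N$ be the degree of $Q$ in $\omega$, and $Q_m$ its homogeneous part of degree $m$. For a node $i$, give the monomial $z^k\omega^{\mathbf m}$ the *$i$-weight* $2k(e_i)+|\mathbf m|$. The derivation $X$ raises this weight by at most one. The part that raises it by exactly one is

$$X^{(i)}=\omega\cdot\partial_\theta+\sum_{j\sim i}z^{\alpha_{ij}}\,v_{\alpha_{ij}}\cdot\partial_\omega .$$

*Step 1: reduction to one equation.* In statement 1, $\Lambda$ has degree at most one in $\omega$, and $\omega\cdot\partial_\theta Q_N=\Lambda_1Q_N$. Newton polytopes in $z$ add under multiplication, so $\Lambda_1$ does not depend on $z$. Every exponent $k$ of $Q_N$ then satisfies $\mathrm ik(\omega)=\Lambda_1$. Hence $Q_N=z^kh(\omega)$ for a single $k$.

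Divide $Q$ by $z^k$. The new cofactor depends on $z$ only, and it has $i$-weight at most one for every $i$. Its exponents thus satisfy $k(e_i)\le0$ for all $i$. Since $\sum_ie_i=0$, the cofactor is a constant $\lambda$.

Both statements are immediate if $N=0$. It remains to study

$$XQ+c(\omega)=\lambda Q,\qquad Q_N=h(\omega)\neq0,\quad N\ge1, \tag{A.2}$$

where $\lambda=0$ or $c=0$. In statement 2, the form of $Q_N$ follows from $\omega\cdot\partial_\theta Q_N=0$.

*Step 2: reflection symmetry of $h$.* Let $\hat Q$ be the part of $Q$ of highest $i$-weight. This weight is at least $N$, so (A.2) gives $X^{(i)}\hat Q=0$. The part of $\hat Q$ of highest degree in $\omega$ is annihilated by $\omega\cdot\partial_\theta$, so it is free of $z$. Hence the weight equals $N$, and the $z$-free part of $\hat Q$ is $h$.

Descending induction on the degree in $\omega$ shows that all exponents of $\hat Q$ are nonnegative integer combinations of the $\alpha_{ij}$, $j\sim i$. These covectors are linearly independent. So $\hat Q$ is a polynomial in $\omega$ and the independent variables $\zeta_\alpha=\mathrm i\alpha(v_\alpha)z^\alpha$, where $\alpha=\alpha_{ij}$. It equals $h$ at $\zeta=0$, and it is a first integral of $X^{(i)}/\mathrm i$, that is, of

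$$\dot\zeta_\alpha=\alpha(\omega)\zeta_\alpha,\qquad \dot\omega=-\sum_\alpha\zeta_\alpha u_\alpha. \tag{A.3}$$

Fix $\alpha$ and set the other variables $\zeta$ to zero. For $\xi\in\mathbb C^n$ with $\varrho:=\alpha(\xi)>0$, system (A.3) has the solution

$$\omega(t)=\xi-\varrho\Big(1+\tanh\frac{\varrho t}{2}\Big)u_\alpha,\qquad \zeta_\alpha(t)=\frac{\varrho^2}{2}\operatorname{sech}^2\frac{\varrho t}{2}. \tag{A.4}$$

Compare the values of $\hat Q$ as $t\to\pm\infty$. Such $\xi$ are Zariski dense, so for every oriented line

$$h\circ R_\alpha=h,\qquad R_\alpha\xi:=\xi-2\alpha(\xi)u_\alpha. \tag{A.5}$$

*Step 3: lossy networks.* Let $L=\{v\in\mathbb C^n:\partial_vh=0\}$. On a line with $G_{ij}\ne0$ and $\mu_i\mu_j>0$, the number $s$ in (A.1) is not real, and

$$R_{-\alpha}R_\alpha\xi=\xi-2(s-\bar s)\,\alpha(\xi)\,(e_i+e_j).$$

Since $\alpha(e_i+e_j)=0$, iterating this map shows that $e_i+e_j\in L$. This vector is nonzero because $n\ge2$.

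By (A.5), $L$ is invariant under all the reflections. Therefore, if a line covector $\beta$ does not vanish on $L$, then $u_{\pm\beta}\in L$. This holds for at least one line. It passes from a line to each adjacent line, since $\alpha_{il}(u_{\alpha_{ij}})=s\ne0$ when $\mu_i>0$ and $l\neq j$.

Thus $L$ contains every vector $v_\alpha-v_{-\alpha}=\mathrm iB_{ij}\alpha^\sharp$. These vectors span $\mathbb C^n$, so $h$ is constant. This contradicts $N\ge1$.

*Step 4: the leading term in lossless networks.* Now $u_\alpha=\alpha^\sharp/\alpha(\alpha^\sharp)$ is real. Take adjacent lines $\alpha=\alpha_{ij}$ and $\beta=\alpha_{il}$, and put $u=u_\alpha$, $w=u_\beta$. Then $\beta(u)>0$. Set the remaining $\zeta$ to zero and write

$$\hat Q=J_0(\omega,\zeta_\alpha)+\zeta_\beta J_1(\omega,\zeta_\alpha)+O(\zeta_\beta^2).$$

Along (A.4), the terms of order $\zeta_\beta$ give $\dot J_1+\beta(\omega)J_1=\partial_wJ_0$.

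Choose a real $\xi$ with $0<\beta(\xi)<2\alpha(\xi)\beta(u)$. Then $g(t)=\exp\int_0^t\beta(\omega)$ decays exponentially at both ends. Integrating $(gJ_1)^{\cdot}$ and $\dot g$ over $\mathbb R$ yields

$$\int g\,\partial_wJ_0\,dt=0,\qquad \int g\,\beta(\omega)\,dt=0. \tag{A.6}$$

Conservation along (A.4) gives, for real $\omega$ and $\zeta_\alpha>0$,

$$J_0=h\Big(\omega+\big(\sqrt{\alpha(\omega)^2+2\zeta_\alpha}-\alpha(\omega)\big)u\Big).$$

Consequently, along (A.4),

$$\partial_wJ_0=\partial_wh(\xi)+\frac{\alpha(\omega)-\varrho}{\varrho}\,\alpha(w)\,\partial_uh(\xi),\qquad \beta(\omega)=\beta(\xi)+(\alpha(\omega)-\varrho)\beta(u).$$

Eliminating $\int g\,(\alpha(\omega)-\varrho)\,dt$ from (A.6) gives $\alpha(\xi)\beta(u)\partial_wh=\beta(\xi)\alpha(w)\partial_uh$. Since $\beta(\alpha^\sharp)=\alpha(\beta^\sharp)=\mu_i$, this reads

$$\alpha(\xi)\,\partial_{\beta^\sharp}h=\beta(\xi)\,\partial_{\alpha^\sharp}h .$$

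The identity holds on an open set, hence everywhere. So $\partial_{\alpha^\sharp}h/\alpha(\xi)$ is the same function for all lines, and the gradient of $h$ with respect to $\langle\cdot,\cdot\rangle$ is radial. Therefore $N=2r$ and, after scaling, $h=T^r$.

*Step 5: the lower terms in lossless networks.* The mean over $\theta$ of the degree-$N$ part of (A.2) gives

$$Nd\,\langle\Gamma\omega,\omega\rangle=-\lambda\langle\omega,\omega\rangle .$$

The other Fourier modes show that $Q_{N-1}$ is free of $z$.

Suppose $d>0$. Then $d\Gamma=\delta I$ with $\delta>0$, and $\lambda=-N\delta$, so $c=0$. The next two degrees of (A.2) are

$$\omega\cdot\partial_\theta Q_{N-2}+F\cdot\partial_\omega h+\delta Q_{N-1}=0,$$

$$\omega\cdot\partial_\theta Q_{N-3}+F\cdot\partial_\omega Q_{N-1}+2\delta Q_{N-2}=0.$$

Let $U_\alpha\ne0$ be the coefficient of $z^\alpha$ in $U$, so that $v_\alpha=-\mathrm iU_\alpha\alpha^\sharp$. By the first equation, $\delta Q_{N-1}=-rT^{r-1}\langle p,\omega\rangle$, and $z^\alpha$ has the coefficient $rU_\alpha T^{r-1}$ in $Q_{N-2}$. Evaluate the coefficient of $z^\alpha$ in the second equation at a real $\omega\ne0$ with $\alpha(\omega)=0$. The result is $\mathrm i\alpha(p)+2\delta^2=0$, which is impossible.

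Hence $d=0$ and $\lambda=0$. The mean of the degree-$(N-1)$ part of (A.2) shows that $rT^{r-1}\langle p,\omega\rangle$ equals $0$ if $N>2$, and $-c(\omega)$ if $N=2$. As $p\ne0$, we get $N=2$ and $c=-\langle p,\cdot\rangle\ne0$. This cannot occur in statement 1, which is therefore proved.

In statement 2, $Q+c(\theta)-H$ is now a first integral in $\mathcal R$ of degree at most one. Step 4 excludes degree one, so it is constant. ∎

### B. Algebraic Forms

We regard $\mathrm dH$ as a rational form in $(z,\omega)$, using $\mathrm d\theta_j=\mathrm dz_j/(\mathrm iz_j)$.

**Lemma A.2.** Let $\sigma\ne0$ be a closed 1-form in $(z,\omega)$ whose coefficients are algebraic over $\mathbb C(z,\omega)$. If $\sigma(X)=0$, then the system is conservative and $\sigma\wedge\mathrm dH=0$.

*Proof.* Outside an algebraic hypersurface $\Delta$ of $(\mathbb C^*)^n\times\mathbb C^n$, the form has finitely many holomorphic branches. By Lemma A.1(1), no component of $\Delta$ is invariant. So, outside a set of codimension two, $\Delta$ is smooth and $X$ is transversal to it.

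Near such a point choose coordinates with $X=\partial_t$ and $\Delta=\{t=0\}$. The Lie derivative $\mathcal L_X\sigma$ vanishes, so the coefficients of each branch are independent of $t$. Each branch therefore extends across $\Delta$.

Lift $\sigma$ to $\mathbb C^{2n}$ with coordinates $(\theta,\omega)$. The complement of an analytic set of codimension two is simply connected, and holomorphic forms extend across such a set. Hence $\sigma$ is entire. Its translates by $2\pi\mathbb Z^n$ are among its finitely many branches, so it is $2\pi m$-periodic for some $m\geq1$. Being algebraic and holomorphic, its coefficients lie in $\mathbb C[z^{\pm1/m},\omega]$.

Integrating each Fourier mode gives $\sigma=\mathrm d(Q+c(\theta))$ with $Q$ in this ring. The part of $Q$ with non-integer exponents is separately annihilated by $X$. Its leading term in $\omega$ is then annihilated by $\omega\cdot\partial_\theta$, so this part is zero. Now apply Lemma A.1(2). ∎

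### C. Proof of Theorem 1

It suffices to show that the system is conservative and that $\mathrm dH|_\Sigma$ vanishes somewhere. Applying this to small closed-form pieces of $\Sigma$ then gives $\mathrm dH|_\Sigma=0$ on a dense set, hence everywhere.

Write $\Sigma$ as the projection of a set $Z$ as in (2), where $x$ consists of the first $2n$ coordinates of $u$. The analytic set $Z$ is a countable union of analytic manifolds. By Sard's theorem, the projection has rank $2n-1$ somewhere on one of them. Hence $Z$ contains a connected analytic manifold $\tilde\Sigma$ that projects diffeomorphically onto an open piece of $\Sigma$.

Let $\mathbb F$ be the fraction field of the complex-valued analytic functions on $\tilde\Sigma$. By tangency, $X$ acts on $\mathbb F$ as a derivation.

*Step 1: $z,\omega\in\mathbb F$ are algebraically independent over $\mathbb C$.* Otherwise the kernel of $\mathcal R\to\mathbb F$ is a nonzero prime ideal that is stable under $X$. It has height one, because $2n-1$ of these functions have independent differentials. Its generator contradicts Lemma A.1(1).

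Let $\Omega_{\mathbb F/\mathbb C}$ be the space of Kähler differentials. By Step 1, the forms $\mathrm dz_j,\mathrm d\omega_j$ span a subspace $\mathcal E$ of dimension $2n$. Let $\eta_1,\dots,\eta_{2m}$ be the forms

$$\mathrm du_j-\frac{\mathrm d(e^{u_j})}{e^{u_j}},\qquad \mathrm du_j-\frac{\mathrm d(e^{\mathrm iu_j})}{\mathrm ie^{\mathrm iu_j}}\qquad(1\le j\le m).$$

They need not be zero in $\Omega_{\mathbb F/\mathbb C}$. However, they are closed, and they annihilate every analytic vector field on $\tilde\Sigma$. In particular $\mathcal L_X\eta_j=0$.

*Step 2: the span of the $\eta_j$ meets $\mathcal E$ nontrivially.* Let $\mathcal Y\subset\mathcal V$ be the real Zariski closure of $\mathbf e(\tilde\Sigma)$. It is irreducible, and its function field embeds in $\mathbb F$. The $\eta_j$ are real rational forms on $\mathcal Y$. Choose a point of $\mathbf e(\tilde\Sigma)$ at which $\mathcal Y$ is nonsingular and the families $(\eta)$ and $(\eta,\mathrm dx)$ have their generic ranks.

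Denote the ambient coordinates by $(u,\mathsf v,\mathsf c,\mathsf s)$, so that $\mathsf c_j^2+\mathsf s_j^2=1$ on $\mathcal Y$. Near the chosen point, the $\eta_j$ are the differentials of

$$u_j-\log \mathsf v_j,\qquad u_j-\arg(\mathsf c_j+\mathrm i\mathsf s_j),$$

with branches that vanish at that point. By the constant rank theorem, their common zero set in $\mathcal Y$ is a manifold with tangent space $\bigcap_j\ker\eta_j$. This manifold lies in $\mathbf e(Z)$, so it projects into $\Sigma$.

The $2n$ forms $\mathrm dx_j$ are therefore dependent on $\bigcap_j\ker\eta_j$. Since the ranks are generic, a nontrivial $\mathbb F$-linear combination of them lies in the span of the $\eta_j$. Modulo that span, we may replace each $\mathrm d\theta_j$ by $\mathrm dz_j/(\mathrm iz_j)$. This gives a nonzero element of $\mathcal E$.

*Step 3: constant coefficients.* Let $\Bbbk=\{f\in\mathbb F:Xf=0\}$, and consider

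$$\mathcal M=\Big\{a\in\mathbb F^{2m}:\ \sum_j a_j\eta_j\in\mathcal E\Big\}.$$

This space is stable under $X$, because $\mathcal L_X\eta_j=0$ and $\mathcal L_X\mathcal E\subset\mathcal E$. Take its reduced echelon basis. Applying $X$ to a basis vector gives an element of $\mathcal M$ whose pivot entries all vanish, hence zero. So the basis has entries in $\Bbbk$. By Step 2, one basis vector yields

$$0\ne\sigma=\sum_j a_j\eta_j\in\mathcal E,\qquad a_j\in\Bbbk .$$

*Step 4: $\sigma$ is algebraic.* Write a rational first integral in lowest terms. Its numerator and denominator each divide their own derivative along $X$. Lemma A.1(1) then makes it a multiple of some $z^k$, hence constant. By the Wronskian criterion, $\mathbb C(z,\omega)$ and $\Bbbk$ are therefore linearly disjoint over $\mathbb C$. So $(z,\omega)$ extends to a transcendence basis of $\mathbb F$ over $\Bbbk$.

The image of $\sigma$ in $\Omega_{\mathbb F/\Bbbk}$ is closed, and it involves only $\mathrm dz$ and $\mathrm d\omega$. Its coefficients thus have zero derivative with respect to all other basis elements. Hence they are algebraic over $\Bbbk(z,\omega)$. Moreover $\sigma(X)=0$.

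Only finitely many elements of $\Bbbk$ occur in these algebraic relations. Adjoin them to the countable field generated by $\mathrm i$ and the data of (1). The resulting field embeds in $\mathbb C$ over that countable field, so Lemma A.2 applies. The system is therefore conservative, and $\mathrm dH$ is an $\mathbb F$-multiple of $\sigma$. Since $\sigma$ annihilates all analytic vector fields on $\tilde\Sigma$, so does $\mathrm dH$. ∎

### D. Invariant Sets and Proof of Corollary 2(2)

**Lemma A.3.** Let $D_0$ be closed-form, let $D=\operatorname{Int}\overline{D_0}$, and let $O$ be an open ball or $\mathbb R^{2n}$. Suppose

$$\int_{D_0}\operatorname{div}(\psi X_d)=0\qquad\text{for all }\psi\in C_c^1(O). \tag{A.7}$$

If $\partial D\cap O\neq\emptyset$, then this set contains a hypersurface tangent to $X_d$, the system is conservative, and $H$ takes finitely many values on $\partial D\cap O$.

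*Proof.* By o-minimality, $D$ and $D_0$ differ by a null set. Every ball centered on $\partial D$ meets both $D$ and its exterior, so $\partial D$ separates that ball. A closed-form set of codimension at least two cannot do so.

Hence the points near which $\partial D$ is a $C^1$ hypersurface are dense in $\partial D\cap O$. They form a closed-form set with finitely many components. Near each of these points, $D$ occupies exactly one side. By (A.7) and the divergence theorem, $X_d$ is tangent to each component. Theorem 1 and the continuity of $H$ complete the proof. ∎

The set $A_d$ is invariant, so it satisfies (A.7). Suppose it agreed in $O$ with a closed-form set up to measure zero. Since $d>0$, Lemma A.3 would make $A_d$ either null or of full measure in $O$. But $O$ meets both the open set $A_d$ and its exterior. This proves Corollary 2(2). ∎

### E. Proof of Theorem 3

*Step 1: a closed-form relaxation.* In the lossless case, $W$ contains finitely many local minima of $H$ other than $x_s$. Around each, choose a small component of a strict sublevel set, and let $\mathcal W$ be the union of these components. It is open, closed-form, and disjoint from $\overline{A_d}$ for every $d$. In the lossy case put $\mathcal W=\emptyset$.

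Let $D_d$ be the union of those closures $\overline{\Omega_a}$ that avoid $\mathcal W$ and are positively invariant under $X_d$. Then $C_d\subset D_d\subset W$. By Nagumo's theorem, a closed set $\Omega$ is positively invariant if and only if

$$\liminf_{t\to0^+}\ t^{-1}\operatorname{dist}\big(x+tX_d(x),\Omega\big)=0\qquad\text{for all }x\in\Omega .$$

This is a first-order condition. Hence $\{(d,x):d>0,\ x\in D_d\}$ is closed-form, and so is

$$D_0:=\{x:\ x\in D_d\text{ for all sufficiently small }d>0\}.$$

For each $x$, the set $\{d:x\in D_d\}$ is a finite union of points and intervals. The indicator of $D_d$ therefore converges to that of $D_0$ pointwise, and hence in $L^1$. Statements 1 and 2 follow once we show that $D_0\setminus S_*$ is null.

*Step 2: the limit is invariant.* Let $0\le\psi\in C_c^1$. Since $\phi_t^d(D_d)\subset D_d$, differentiating $\int_{\phi^d_t(D_d)}\psi$ at $t=0^+$ gives

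$$\int_{D_d}\operatorname{div}(\psi X_d)\le0. \tag{A.8}$$

In the limit, $\int_{D_0}X_0\psi\le0$. Any $\psi\in C_c^1$ becomes nonnegative after adding a cutoff function that is constant near $W$. Applying this to $\pm\psi$ proves (A.7) with $d=0$ and $O=\mathbb R^{2n}$.

Let $D=\operatorname{Int}\overline{D_0}$. In the lossy case Lemma A.3 gives $\partial D=\emptyset$. As $D$ is bounded, it is empty, and we are done. In the lossless case $H(\partial D)$ is finite.

*Step 3: the limit lies in the energy well.* Take $x\in D$ with $l=H(x)\notin H(\partial D)$, which excludes only a null set. Choose $\varepsilon>0$ so that $(l-\varepsilon,l+\varepsilon)$ avoids $H(\partial D)$. Let $S$ be the component of $\{H<l+\varepsilon\}$ that contains $x$.

The shell $S\cap\{H>l-\varepsilon\}$ has the same projection to angle space as $S$. Its fibers are balls or spherical shells in $\mathbb R^n$, which are connected because $n\ge2$. So the shell is connected. It contains $x$ and avoids $\partial D$, hence it lies in $D$. In particular $S$ is bounded.

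Let $\chi$ be smooth and nonincreasing, equal to $1$ below $l$ and to $0$ above $l+\varepsilon/2$. Apply (A.8) to $\psi=\chi(H)\mathbf 1_S$. On $S$ we have

$$\operatorname{div}(\psi X_d)=d\,\big(|\chi'(H)|\langle\Gamma\omega,\omega\rangle-\kappa\chi(H)\big),$$

and the integral of this function over $S$ is zero. Dividing by $d$, we obtain

$$\kappa\int_{S\setminus D_d}\chi(H)\le\int_{S\setminus D_d}|\chi'(H)|\,\langle\Gamma\omega,\omega\rangle .$$

The right side tends to zero, because its integrand is supported in the shell. Hence $S\setminus D_0$ is null. It follows that $S\subset W$ and that $S$ avoids the open set $\mathcal W$.

The bounded component $S$ contains a local minimum of $H$, and the only possible one is $x_s$. Thus $S=S_{l+\varepsilon}\subset S_*$, and $x\in S_*$.

*Step 4: statement 3.* Repeat Steps 1 and 2 with $\mathcal W=\emptyset$. In the coordinates $\tan((\theta_i-\theta_{s,i})/2)$ and $\omega_i$, the field is rational and the template is semialgebraic. So $D$ is semialgebraic in these coordinates.

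If $D$ were nonempty, Lemma A.3 would give a closed-form hypersurface tangent to $X_0$ on which $z,\omega$ are algebraically dependent. Step 1 of Appendix C excludes this. ∎

### F. Proof of Theorem 5

Here $o(1)$ refers to $(B_{12},p)\to0$. Up to a constant, $H=E_1+E_2+o(1)$ on bounded sets. The segment $\theta_1=0$, $0\le\theta_2\le2\pi$, $\omega=0$ links the neighborhoods of $x_s$ and of one of its translates, at energy at most $2B_{20}+o(1)$. This proves statement 1.

*Step 1: the uncoupled system.* Let $\nu_i(E_i)$ and $I_i(E_i)$ be the frequency and action of pendulum $i$. The elliptic-integral formula for the period gives $\nu_i'<0$. It also gives $\nu_2\to0$ and $\nu_2'\to-\infty$ as $E_2\to2B_{20}$.

Choose $l\in(2B_{20},2B_{10})$ with $E_1+E_2<l$ on $K$. For small $r>0$, the zero set of

$$\rho_0=\log\frac{\nu_2(E_2)}{r\,\nu_1(E_1)}$$

is a graph $E_2=g(E_1)<2B_{20}$ over $[0,l]$. Moreover $g\to2B_{20}$ uniformly as $r\to0$.

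Write $X_d=X_0+dY$ and $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$. The mean of $\omega_i^2$ over a period is $\nu_iI_i$. So the mean of $Y\rho_0$ over an unperturbed torus is

$$M=\gamma_1I_1\nu_1'-\gamma_2I_2\nu_2' .$$

Fix a Diophantine $r$ so small that $K$ lies below the graph and $M>0$ on the graph. Fix $b\in(g(0),2B_{20})$. For small $\delta>0$, the compact layer

$$\mathcal N=\{|\theta_i|<\pi,\quad b\le E_1+E_2\le l,\quad |E_2-g(E_1)|\le\delta\}$$

lies above $K$, and it satisfies $0<E_i<2B_{i0}$ and $M>0$.

The function $Y\rho_0$ is a sum of two terms, each involving one pendulum. Integrating each term in its angle variable gives a smooth function $f$ near $\mathcal N$ whose derivative along the unperturbed flow is $M-Y\rho_0$.

*Step 2: a barrier.* We use Pöschel's theorem [22]. For a small analytic perturbation of an integrable Hamiltonian with nondegenerate frequency map, it provides smooth angle–frequency coordinates in which the flow is linear on every torus whose frequency satisfies a fixed Diophantine condition. These coordinates converge in $C^2$ to the unperturbed ones as the perturbation vanishes.

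The frequencies with $\nu_2=r\nu_1$ near $\mathcal N$ satisfy one such condition. Hence there is a function $\rho=\rho_0+o(1)$ in $C^2$ near $\mathcal N$ with $X_0\rho=0$ on $\{\rho=0\}$. Since $X_0\rho=o(1)$ in $C^1$, we have $|X_0\rho|\le o(1)|\rho|$. On $\mathcal N\cap\{\rho+df=0\}$ it follows that

$$X_d(\rho+df)=X_0\rho+d\,(Y\rho+X_0f)+d^2Yf\ \ge\ d\,\big(M-o(1)-O(d)\big)>0.$$

*Step 3: convergence.* A trajectory from $K$ keeps $E_1+E_2<l$, because $H$ does not increase. By Step 2, it cannot cross $\mathcal N$ while $E_1+E_2\ge b$. During that time it stays in a fixed compact set without equilibria.

By compactness, $\int\langle\Gamma\omega,\omega\rangle\,dt$ over any unit time interval in that set has a positive lower bound, uniformly for small $d$. So $H$ falls at an average rate at least proportional to $d$, and the trajectory reaches $\{|\theta_i|<\pi,\ E_1+E_2\le b\}$ within time $O(1/d)$. This last set lies in a bounded $S_{l'}$ whose only equilibrium is $x_s$. Hence it lies in $S_*\cap A_d$, which is positively invariant. ∎

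### G. Proof of Theorem 6

Move $x_s$ to the origin, and diagonalize $F'(\theta_s)$ by applying the same linear change to $\theta$ and $\omega$. Put $J_2=\frac12\sum_i(\omega_i^2+\nu_i^2\theta_i^2)$. We use the standard normal form argument for reversible systems.

The derivation $X_0$ reverses parity in $\omega$. Its linear part is semisimple on homogeneous polynomials. By rational independence, its kernel consists of polynomials in the quantities $\omega_i^2+\nu_i^2\theta_i^2$, which are even in $\omega$. So every homogeneous polynomial that is odd in $\omega$ is the image of an even one.

By induction on the degree, for each $N$ there is a polynomial $J=J_2+O(|x|^3)$, even in $\omega$, with $X_0J=O(|x|^{N+2})$. The function $V=J+\frac d2\,\theta\cdot\omega$ is comparable to $|x|^2$ near the origin, uniformly for small $d$, and

$$X_dV=-dJ_2+O\big(d|x|^3+d^2|x|^2+|x|^{N+2}\big).$$

This is negative for $0<|x|\le c_Nd^{1/N}$, with some $c_N>0$. Taking $N>1/\varepsilon$ proves statement 1.

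For statement 2, the family $D_d$ of Appendix E is globally subanalytic. So is its inradius, as a function of $d$. The inradius tends to zero because $\operatorname{vol}(D_d)\to0$. A globally subanalytic function of one variable has a Puiseux expansion at $0^+$ [19]. The inradius is therefore smaller than $d^{\,b}$ for some $b>0$ and all small $d$. Since $C_d\subset D_d$, the proof is complete. ∎
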